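# Spontaneous Schooling and Mutualism of Gently Undulating Robots Atop a Free Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-link wheeled robots that share a freely translating platform are coupled through its recoil. We prove that this coupling alone can organize them into a school. We add light viscous rolling resistance to the model of Moradi and Kelly, and let identical robots execute the same small, left-right symmetric joint oscillation, in step and without feedback. If an explicit function of the links' masses, lengths, and inertias is positive, the robots converge exponentially to a common heading and speed from almost every initial state. If it's negative, or if there's no resistance, they do so from almost none. The platform's mass need only exceed an arbitrary fixed fraction of the robots' total mass, and the smallness conditions are then independent of the number of robots. For gaits that pass quickly enough through the straight pose, each member of the school travels slightly faster over the platform than it would alone and, if its joint is damped, spends less energy per unit distance. For robots of the schooling type executing small sinusoidal gaits out of step on a heavy platform, we identify the formation that emerges, approximately, from most initial headings.

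## I. Introduction

A robot made of two hinged links on wheels can propel itself by flexing, much as a fish does. When several such robots roll on a platform that's free to translate, each shakes the ground beneath the others. Moradi and Kelly [1] proposed this system as a mechanical analog of a fish school. Fish save energy by swimming together [2], and arrays of flapping paddles gain speed or efficiency from suitable spacing and phasing [3]. It's suggested in [1] that such mutualism might emerge among individuals that pay no attention to one another, and simulations there show that one robot's progress depends on the heading and phase of a second.

Those headings are chosen in advance. For mutualism to be emergent, the robots must find a favorable arrangement by themselves. In the present paper we prove that, with suitable bodies, small gaits, and light rolling resistance, they do.

The closest earlier work concerns Chaplygin beanies on a free platform. Entrainment of a pair's headings was demonstrated in [4], and convergence to straight rolling was proved for one passive vehicle in [5]. Solitary two-link vehicles with rolling resistance are studied in [6], [7]. Metronomes on a movable base are a familiar realization of the Kuramoto model [8], and almost-global synchronization for every population size is known for sinusoidally coupled phase oscillators [9] and for a broad class of gradient systems with pairwise coupling [10]. These results don't apply here. Each robot has a speed as well as a heading, and on a light platform the interaction is neither weak nor pairwise.

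In Section II we derive the equations of motion and show that robots undulating in step almost never school without resistance. In Section III we reduce the dynamics for small gaits to an equation for the headings, with errors independent of the number of robots. In Section IV we prove the main result: for such gaits, executed in step against light resistance, the sign of one body parameter decides between schooling from almost every state and from almost none. In Section V we determine when membership in the school is beneficial. In Section VI we consider sinusoidal gaits with different phases on a heavy platform.

Note that collisions are ignored and that progress is measured relative to the platform, both as in [1]. Nothing is claimed about real fish.

## II. Dynamics of jointed robots with rolling resistance on a free platform

Each robot has a tail and a head, with masses $m_t,m_h$, lengths $2a,2b$, and rotational inertias $J_t,J_h$, all positive. A wheel that can't slip laterally supports each link at its midpoint, which is its center of mass. We choose units so that $m_t+m_h=a+b=1$ and the prescribed joint angle $\alpha(t)$, which is smooth with $|\alpha|<\pi$, has period $2\pi$. Angle brackets denote time averages. We identify the plane with $\mathbb C$ and write $z\cdot z'=\operatorname{Re}(\bar z z')$.

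We add one feature to the model of [1]. A link of mass $m$ rolling at speed $v$ experiences a resistance $-\nu mv$ from the platform, which experiences the reaction.

Define the heading $\theta$ so that the links point in the directions $\theta_t=\theta-b\alpha$ and $\theta_h=\theta+a\alpha$. If $v_t,v_h$ are the wheels' speeds, the constraints say that both links assign the same velocity to the joint:
$$(v_t+ia\dot\theta_t)e^{i\theta_t}=(v_h-ib\dot\theta_h)e^{i\theta_h}.$$
The general solution, with $s$ arbitrary, is
$$\dot\theta=s\sin\alpha,\qquad v_t=r_ts+\sigma,\qquad v_h=r_hs-\sigma,$$
where $r_t=b+a\cos\alpha$, $r_h=a+b\cos\alpha$, and $\sigma=ab\,\dot\alpha\tan(\alpha/2)$. We use the normalized rolling speed $u=s\sqrt{\mathcal I}$, where
$$\mathcal I=m_tr_t^2+m_hr_h^2+(J_t+J_h)\sin^2\alpha .$$
The robot's front-to-back asymmetry will enter through the constants
$$D=aJ_h-bJ_t,\qquad \gamma=am_h-bm_t,\qquad \chi=-\gamma D .$$

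Suppose $N$ such robots share a platform with mass $M>0$ and velocity $W$. Set $w_k=1/(M+N)$, so that $\mu=\sum_kw_k$ is the robots' share of the total mass. D'Alembert's principle along the rolling direction and conservation of momentum give
$$
\begin{aligned}
\dot\theta_j&=\kappa_ju_j,\\
\dot u_j+c_ju_j&=F_j-(p_je^{i\theta_j})\cdot\dot W,\\
W&=\text{const}-\sum_kw_ke^{i\theta_k}(p_ku_k+q_k).
\end{aligned}\tag{1}
$$
The coefficients, evaluated along the gait $\alpha_j(t)$ of robot $j$, are
$$
\begin{aligned}
\kappa&=\frac{\sin\alpha}{\sqrt{\mathcal I}},\qquad c=\nu\,\frac{m_tr_t^2+m_hr_h^2}{\mathcal I},\\
p&=\frac{m_tr_te^{-ib\alpha}+m_hr_he^{ia\alpha}}{\sqrt{\mathcal I}},\qquad q=(m_te^{-ib\alpha}-m_he^{ia\alpha})\sigma,\\
F&=-\frac{D\ddot\alpha\sin\alpha+(m_tr_t-m_hr_h)(\dot\sigma+\nu\sigma)}{\sqrt{\mathcal I}} .
\end{aligned}
$$
The velocity of a robot's center of mass over the platform is $e^{i\theta}(pu+q)$.

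The Cauchy–Schwarz inequality gives $|p|\le1$. Since $\mu<1$, we can solve (1) for $\dot W$ and obtain an ODE on $\mathbb T^N\times\mathbb R^N$, with
$$|\dot W|\le\frac1{1-\mu}\sum_kw_k\big|p_k(F_k-c_ku_k)+\dot p_ku_k+\dot q_k+i\kappa_ku_k(p_ku_k+q_k)\big|.\tag{2}$$
Let $V=\sum w_ke^{i\theta_k}p_ku_k$ and $E=\frac12\sum w_ku_k^2-\frac12|V|^2$. If $\|u\|_2$ is the root mean square of the speeds, then $\mu(1-\mu)\|u\|_2^2\le2E\le\mu\|u\|_2^2$, and
$$\dot E=\sum_kw_ku_k(F_k-c_ku_k)+V\cdot\sum_kw_ke^{i\theta_k}(\dot q_k+i\kappa_ku_kq_k).\tag{3}$$
In particular, solutions exist for all time.

We say the robots are *in step* if all $\alpha_j$ coincide, and that they *school* if all differences $\theta_j-\theta_k$ (mod $2\pi$) and $u_j-u_k$ tend to zero exponentially. For robots in step, the aligned states, at which these differences vanish, form an invariant set. On it the common speed obeys the linear equation
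$$\dot u+cu=F+\mu\Big(|p|^2\dot u+\tfrac12u\tfrac{d}{dt}|p|^2+\operatorname{Re}(\bar p\dot q)-\kappa u\operatorname{Im}(\bar pq)\Big).\tag{4}$$

The following fact explains why we've included resistance.

**Proposition 1.** *If $\nu=0$ and $N\ge2$ robots are in step, then the initial states from which they school have measure zero.*

*Proof.* Call a coefficient *exact* if it's a function of $\alpha$ times $\dot\alpha$. Such a coefficient has a bounded primitive. Both $\frac d{dt}|p|^2$ and $\kappa\operatorname{Im}(\bar pq)$ are exact. Along a solution whose differences are $O(e^{-\lambda t})$, equation (3) reads
$$\dot E=\left(-\frac{2\mu\kappa\operatorname{Im}(\bar pq)}{1-\mu|p|^2}+O(e^{-\lambda t})\right)E+O(1+\sqrt E),$$
so $u=O(1+t)$.

The divergence of (1) is $\sum_j\partial\dot u_j/\partial u_j$. It's affine in $u$, so it differs by an integrable amount from its value at a nearby aligned state. At an aligned state, symmetry makes $\dot W$ stationary under variations of $u$ with zero sum. The divergence there is therefore that of the scalar equation (4), which is exact. Hence the Jacobian determinant of the flow stays bounded away from zero.

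Every schooling initial state thus belongs, for some integer $n$, to the set on which the differences are at most $ne^{-t/n}$, the speeds at most $n(1+t)$, and the determinant at least $1/n$ for all $t\ge0$. The volume of this set's image tends to zero, so the set is null. ∎

## III. Slow dynamics of the headings under gentle undulation

From now on $0<\nu\le1$, $\chi\ne0$, and
$$\alpha_j=\varepsilon g_j,\qquad g_j(t)=g(t+\tau_j),$$
where the *waveform* $g$ is smooth, not identically zero, and satisfies $g(t+\pi)=-g(t)$. We fix any $\mu_0<1$ and assume $\mu\le\mu_0$. Unless noted, constants may depend on the body, $g$, and $\mu_0$, but not on $N$ or $M$. A subscript $\nu$ marks additional dependence on $\nu$.

It's useful to regard the weights in (1) as independent parameters, with $w_k\ge0$ and $\sum w_k\le\mu_0$. We measure $w$ in the $\ell^1$ norm, headings and speeds in the maximum norm, and derivatives in the induced operator norms. A sum $\sum w_k\varphi(\theta_k,u_k)$ with $\varphi$ smooth then has derivative bounds independent of $N$.

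Call an $\mathbb R^N$-valued function $\eta(t,x,w)$ of the angles $x\in\mathbb T^N$ *regular* if

- it's unchanged by a common rotation of the angles;
- it commutes with simultaneous permutations of $x$ and $w$;
- $\eta_j$ is independent of $x_k$ whenever $k\ne j$ and $w_k=0$.

The last condition says that a weightless robot influences no other. Finally, write
$$e_j=e^{ix_j},\quad n_j=ie_j,\quad Q=\sum_kw_ke_ke_k^{\mathsf T},\quad\Delta=\det(I-Q).$$
Here $Q$ is a positive semidefinite $2\times2$ matrix with trace $\mu$, so $1-\mu\le\Delta\le1$.

**Proposition 2.** *For $\varepsilon>0$ below a threshold that depends on $\nu$ but not on $N$ or $M$, system (1) has a time-periodic invariant torus. On it, in coordinates $x=\theta+O_\nu(\varepsilon^3)$,*
$$\dot x=K\big(h(x)+\eta(t,x)\big),\qquad K=\frac{\chi\langle g^2\rangle\langle\dot g^2\rangle\varepsilon^4}{\nu},\tag{5}$$
*where*
$$h_j=\frac1\Delta\sum_kw_k\frac{\langle g_jg_k\rangle}{\langle g^2\rangle}\,n_j\cdot(I-Q)e_k$$
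*and the $C^3$ norm of $\eta$ in $(x,w)$ is at most $C\nu+C_\nu\varepsilon$. If the robots are in step, then $\eta$ is regular and the parameterization of the torus commutes with permutations.*

*Every solution of (1) converges exponentially to a solution on the torus. The resulting map from initial states to $x(0)$ pulls null sets back to null sets, and $x(0)=\theta(0)+O_\nu(\varepsilon^3)$ when $u(0)=0$.*

*Proof.* Steps 2 and 3 follow the classical theory of normal hyperbolicity [11]. We include them to show that the constants don't depend on $N$. In Steps 1–3, constants may depend on $\nu$.

*Step 1: the speeds become small.* We have $F,q,\dot q=O(\varepsilon^2)$, $\kappa=O(\varepsilon)$, and $c=\nu+O(\varepsilon^2)$. For small $\varepsilon$, (3) gives
$$\dot E\le\mu\big(C\varepsilon^2\|u\|_2-\tfrac\nu2\|u\|_2^2\big).$$
Eventually, therefore, $\|u\|_2\le C\varepsilon^2$. Then (2) gives $|\dot W|\le C\varepsilon^2$, and (1) gives $\max_j|u_j|\le C\varepsilon^2$ for all large $t$.

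*Step 2: the torus.* Put $u=\varepsilon^2y$. The system is smooth in $(\theta,w,\varepsilon,y)$ through $\varepsilon=0$, with bounds independent of $N$ on bounded sets. Let $\mathcal Q$ be the $N\times N$ matrix with entries $w_k\cos(\theta_j-\theta_k)$, so that $\|\mathcal Q\|\le\mu_0$. At $\varepsilon=0$ the headings are constant and $y$ obeys an affine equation with linear part $-\nu(I-\mathcal Q)^{-1}$. Cauchy's formula on the circle $|z|=(1+\mu_0)/2$, where $\operatorname{Re}(1-z)^{-1}\ge\frac12$, gives
$$\|\exp(-\nu t(I-\mathcal Q)^{-1})\|\le Ce^{-\nu t/2}.$$

We can therefore choose $T\in2\pi\mathbb N$ and a ball in $y$, larger than the bound from Step 1, with the following properties for small $\varepsilon$. The time-$T$ map $(\theta,y)\mapsto(\theta+X,Y)$ preserves the ball, $\|\nabla_yY\|\le\frac14$, and $X/\varepsilon^3$ and $Y$ are bounded in $C^6$ in all variables and parameters.

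This map takes a graph $y=\Gamma(\theta,w,\varepsilon)$ of bounded slope to the graph $\Gamma^+$ defined by
$$\Gamma^+(\theta+X(\theta,\Gamma))=Y(\theta,\Gamma).$$
Differentiating once shows that a sufficiently large bound on the slope is preserved when $\varepsilon$ is small. Differentiating $r$ times, for $2\le r\le6$, gives $\|\nabla^r\Gamma^+\|\le\frac12\|\nabla^r\Gamma\|+C_r$, where $C_r$ depends only on bounds for lower derivatives. Vertical distances to such graphs contract by a factor $\frac14+O(\varepsilon^3)\le\frac13$.

The iterates of $\Gamma=0$ thus converge to an invariant graph that's bounded in $C^5$. Flowing it for $0\le t\le T$ gives the torus $y=\Gamma(t,\theta,w,\varepsilon)$. For robots in step every iterate is regular, and so is the limit.

*Step 3: convergence to solutions on the torus.* Fix $w$ and $\varepsilon$, and let $\phi$ be the time-$T$ map on the torus. Consider an orbit $(\theta^n,y^n)$ in the ball, and set $z^n=y^n-\Gamma(\theta^n)$. Then $|z^n|\le C3^{-n}$, and derivatives with respect to the initial state satisfy
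$$
\begin{aligned}
\|\nabla\theta^{n+1}\|&\le(1+C\varepsilon^3)\|\nabla\theta^n\|+C\varepsilon^3\|\nabla z^n\|,\\
\|\nabla z^{n+1}\|&\le\tfrac13\|\nabla z^n\|+C3^{-n}\|\nabla\theta^n\| .
\end{aligned}
$$
It follows that $\|\nabla\theta^n\|\le C(1+C\varepsilon^3)^n$ and $\|\nabla z^n\|\le C2^{-n}$. Hence $\theta^{n+1}-\phi(\theta^n)=O(\varepsilon^32^{-n})$ in $C^1$.

The first two derivatives of $\phi^{-n}$ are $O((1+C\varepsilon^3)^{2n})$. Summing successive differences, we see that $\phi^{-n}(\theta^n)$ converges in $C^1$ to a map $\Pi=\theta^0+O(\varepsilon^3)$, and that $\theta^n-\phi^n(\Pi)$ decays exponentially. The map $\Pi$ is a submersion, so it pulls null sets back to null sets. By Step 1, every orbit enters the ball.

*Step 4: the vector field on the torus.* The coefficients expand as
$$p=1+i\varepsilon\gamma g+O(\varepsilon^2),\qquad q=\varepsilon^2q^{(2)}+i\varepsilon^3q^{(3)}+O(\varepsilon^4),$$
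$$F=\varepsilon^2F^{(2)}+O(\varepsilon^4),\qquad F^{(2)}=-Dg\ddot g-\dot q^{(2)}-\nu q^{(2)},$$
where
$$q^{(2)}=\tfrac{ab}2(m_t-m_h)g\dot g,\qquad q^{(3)}=-\tfrac{ab}2(bm_t+am_h)g^2\dot g.$$
Taylor's theorem gives $\Gamma=y^{(0)}+\varepsilon y^{(1)}+O_\nu(\varepsilon^2)$ in $C^3$. Since $\dot\theta=O_\nu(\varepsilon^3)$, the two coefficients are the periodic solutions, with headings frozen, of
$$(I-\mathcal Q)\dot y^{(0)}+\nu y^{(0)}=F^{(2)}+\mathcal Q\dot q^{(2)},$$
$$\big[(I-\mathcal Q)\dot y^{(1)}+\nu y^{(1)}\big]_j=\sum_kw_k(e_j\cdot n_k)\Big(\tfrac d{dt}\big(\gamma g_ky_k^{(0)}+q_k^{(3)}\big)-\gamma g_j\tfrac d{dt}\big(y_k^{(0)}+q_k^{(2)}\big)\Big).$$

On a harmonic $l\ne0$, the solution operator $(il(I-\mathcal Q)+\nu)^{-1}$ has norm at most $1/(|l|(1-\mu_0))$. Its derivatives in $(\theta,w,\nu)$ are likewise bounded down to $\nu=0$. The first forcing is $\pi$-periodic with mean $D\langle\dot g^2\rangle$, so $y^{(0)}$ is $\pi$-periodic and
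$$y_j^{(0)}=\bar v+O(1),\qquad\bar v=D\langle\dot g^2\rangle/\nu .$$
The second forcing has only odd harmonics, so
$$y_j^{(1)}=\gamma\bar v\sum_kw_kg_k\,e_j\cdot(I-Q)^{-1}n_k+O(1).$$
Here we've used the fact that $\mathcal Q$ maps $(e_j\cdot\xi)_j$ to $(e_j\cdot Q\xi)_j$. The $O(1)$ terms and their derivatives are bounded uniformly in $\nu$.

On the torus,
$$\dot\theta_j=\varepsilon^3g_jy_j^{(0)}+\varepsilon^4g_jy_j^{(1)}+O_\nu(\varepsilon^5).$$
The first term has mean zero. The $2\times2$ identity
$$e_j\cdot(I-Q)^{-1}n_k=-n_j\cdot(I-Q)e_k/\Delta$$
shows that the second has mean $K(h_j+O(\nu))$. Let $\varepsilon^3G(t,\theta)$ be the mean-zero time primitive of the oscillatory parts of these two terms. The substitution $x=\theta-\varepsilon^3G$ yields (5), and it preserves regularity. ∎

## IV. Spontaneous schooling of robots that undulate in step

The mechanism behind (5) is simple. A rolling robot that flexes swings its momentum from side to side and shakes the platform laterally. A robot with a different heading feels part of this shaking along its length. It therefore rolls faster when bent one way than when bent the other, and it turns. The sign of $\chi$ determines which way.

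**Theorem 1.** *Fix a body with $\chi\ne0$, a waveform $g$, and $\mu_0<1$. There is a $\nu_0>0$, and for each $\nu\in(0,\nu_0]$ an $\varepsilon_0>0$, such that the following holds for all $0<\varepsilon\le\varepsilon_0$, all $N\ge2$, and all $M$ with $\mu\le\mu_0$. Let every robot execute $\alpha=\varepsilon g(t)$.*

1. *If $\chi>0$, the robots school from Lebesgue-almost every initial state in $\mathbb T^N\times\mathbb R^N$.*
2. *If $\chi<0$, their heading differences all tend to zero only from a set of measure zero.*

Averaging alone can't prove this. For large $N$ the field $h$ has continua of equilibria, near which the error $\eta$ might create attractors. We exclude these by finding a measure that the exact flow expands, in the spirit of Rantzer's dual Lyapunov theorem [12], which was applied to phase oscillators in [13]. Our choice of measure exploits the Möbius symmetry of sinusoidal coupling [9], [14]. Sums over gaps between neighbors also give bounds independent of $N$ in [10], in the study of equilibria.

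Let $f(t,x)$ be a time-periodic vector field on $\mathbb T^N$, of class $C^2$ in $x$, that commutes with permutations and is invariant under common rotation. On the set where the angles are distinct, label them in cyclic order. Let $\delta_j\in(0,2\pi)$ be the gap from $x_j$ to $x_{j+1}$, and define the density
$$\rho=\prod_{j=1}^N\frac1{\sin(\delta_j/2)}.$$
The divergence of $f$ with respect to $\rho$ is
$$\operatorname{div}_\rho f=\sum_j\Big(\partial_jf_j-\tfrac12(f_{j+1}-f_j)\cot\tfrac{\delta_j}2\Big).\tag{6}$$

Let $d_j\in(-\pi,\pi]$ equal $\delta_j$ mod $2\pi$, so that $\sum|d_j|\le2\pi$. Exchanging $x_j$ and $x_{j+1}$ turns $f_j$ into $f_{j+1}$, and hence
$$f_{j+1}-f_j=d_j(\partial_jf_j-\partial_{j+1}f_j)+O(\|\nabla_x^2f\|d_j^2).$$
Since $\frac d2\cot\frac d2=1+O(d^2)$, we obtain, with an absolute constant,
$$\operatorname{div}_\rho f=\sum_j\partial_{j+1}f_j+O\Big(\big(\|\nabla_xf\|+\|\nabla_x^2f\|\big)\sum_j|d_j|\Big).\tag{7}$$

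**Lemma 1.** *Let $\lambda>0$ and $C$ be constants. If $\int_0^t\operatorname{div}_\rho f\ge\lambda t-C$ along all solutions with distinct angles, then the angle differences tend to zero exponentially for almost every solution. If instead $\int_0^t\operatorname{div}_\rho f\le-\lambda t+C$, then no solution with distinct angles has all its differences tend to zero.*

*Proof.* Constants in this proof may depend on $N$ and $f$. Permutation symmetry gives $|f_j-f_k|\le C\operatorname{dist}(x_j,x_k)$. Cyclic order is therefore preserved, and distances between angles change at most exponentially. Fix $r>0$ and $0<\lambda'<\lambda$, and consider initial states with all gaps at least $r$.

Let $A_n$ be the set of configurations whose gaps are all at least $re^{-Cn}$ and which fit in no arc of length $e^{-\lambda'n}$. On $A_n$ the largest gap lies between $2\pi/N$ and $2\pi-e^{-\lambda'n}$, so its factor in $\rho$ is at most $Ce^{\lambda'n}$. Every other gap is at most $\pi$, and its factor is at most $\pi/\delta_j$. Integrating over these $N-1$ gaps gives
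$$\rho(A_n)\le C_r\,e^{\lambda'n}(1+n)^{N-1}.$$

By Liouville's formula, the initial states that lie in $A_n$ at time $n$ have $\rho$-measure at most $e^{C-\lambda n}\rho(A_n)$. This is summable. By the Borel–Cantelli lemma, almost every solution under consideration fits in an arc of length $e^{-\lambda'n}$ at all large integer times $n$. Letting $r\to0$ proves the first claim.

For the second, note that when all angles coincide, the derivatives $\partial_kf_j$ with $k\ne j$ share a value $\omega(t)$. Rotation invariance gives $\partial_jf_j=-(N-1)\omega(t)$ there. Along a solution whose differences tend to zero, therefore,
$$\tfrac d{dt}\log\operatorname{dist}(x_j,x_k)=-N\omega(t)+o(1)=-\operatorname{div}_\rho f+o(1),$$
by (7). The hypothesis would make this distance grow without bound. ∎

*Proof of Theorem 1.* Let $f=K(h+\eta)$ be the field in (5). We treat the error first. At $w=0$, regularity makes $\eta$ independent of $x$, so $\|\nabla_x\eta\|$ and $\|\nabla_x^2\eta\|$ are at most $\mu\|\eta\|_{C^3}$. For $k\ne j$, the derivative $\partial_k\eta_j$ vanishes at $w_k=0$, so $|\partial_k\eta_j|\le w_k\|\eta\|_{C^3}$. Returning to equal weights and using (7), we find that
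$$|\operatorname{div}_\rho\eta|\le C\mu\|\eta\|_{C^3}.\tag{8}$$

For robots in step, $h_j=n_j\cdot\xi/\Delta$, where $\xi=(I-Q)Z$ and $Z=\sum w_ke_k$. We have $\partial_jn_j=-e_j$ and
$$(n_{j+1}-n_j)\cot(\delta_j/2)=-(e_j+e_{j+1}).$$
When (6) is applied to the field $(n_j\cdot\xi)_j$, all terms in which $\xi$ isn't differentiated therefore cancel. What remains is
$$\sum_jn_j\cdot\partial_j\xi=\sum_jw_j\big(1-n_j\cdot Qn_j-e_j\cdot Z\big)=\mu-2\det Q-|Z|^2,$$
where we've used $\sum w_jn_jn_j^{\mathsf T}=\mu I-Q$.

This quantity can be negative when the platform is light. We correct it with the bounded function
$$L=\log\Delta+\frac{|Z|^2}{\mu(1-\mu)}.$$
Along $h$ we have $\dot Z=(\mu I-Q)(I-Q)Z/\Delta$. The matrices $\mu I-Q$ and $I-Q$ commute, and their eigenvalues are at least $\det Q/\mu$ and $1-\mu$, respectively. Consequently
$$
\begin{aligned}
\Delta\,(\operatorname{div}_\rho h+h\cdot\nabla L)&\ge\mu-|Z|^2-2\det Q\Big(1-\frac{|Z|^2}{\mu^2}\Big)\\
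&\ge\mu-\tfrac12\mu^2-\tfrac12|Z|^2\ \ge\ \mu(1-\mu),
\end{aligned}
$$
because $\det Q\le\mu^2/4$ and $|Z|\le\mu$.

Now $\Delta\le1$ and $\sum_j|\partial_jL|\le C\mu$. Together with (8), this shows that along solutions of (5),
$$\frac1K\big(\operatorname{div}_\rho f+\dot L\big)\ge\mu\big(1-\mu-C\nu-C_\nu\varepsilon\big)\ge\tfrac12\mu(1-\mu),$$
provided that $\nu$ and then $\varepsilon$ are small. The thresholds don't involve $N$ or $M$.

Since $K$ has the sign of $\chi$, the appropriate half of Lemma 1 applies with $\lambda=\frac12|K|\mu(1-\mu)$. On the torus, equal angles $x_j$ correspond to equal headings and speeds. Proposition 2 transfers both conclusions to system (1). ∎

When the robots school, their relative velocities are integrable, so their relative positions converge too.

If each link of length $\lambda$ has $J=m\lambda^2/4$, as in [1], then $\chi>0$ exactly when $m_h/m_t$ lies strictly between $a/b$ and $b/a$. The robot simulated in [1] has $m_h/m_t=b/a=2$ and lies on the boundary $\chi=0$, which Theorem 1 doesn't cover. Making its head slightly lighter puts it in the first case, and making it slightly heavier puts it in the second.

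## V. Speed and cost of transport within the school

For small $\varepsilon$, equation (4) has a unique periodic solution, which attracts exponentially and depends smoothly on $(\varepsilon,\mu)$. The equation is unchanged by $\alpha\mapsto-\alpha$, so this solution is $\pi$-periodic and even in $\varepsilon$. The heading then oscillates symmetrically about a fixed direction, along which the school advances with some mean velocity $S(\mu)$. Every schooling solution satisfies (4) up to an exponentially decaying error, and so converges to such a motion.

A robot alone on the same platform obeys (4) with $\mu=1/(M+1)$, and a robot on fixed ground obeys it with $\mu=0$. Companions therefore make a robot faster if $|S|$ increases with $\mu$.

To discuss energy we allow a viscous torque $-\zeta\dot\alpha$ in each joint, with $\zeta\ge0$. This doesn't alter (1), since $\alpha$ is prescribed. The mean power dissipated per robot is
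$$P=\zeta\langle\dot\alpha^2\rangle+\nu\langle m_tv_t^2+m_hv_h^2\rangle,$$
and the *cost of transport* is $P/|S|$. Define
$$\beta=J_t+J_h+m_tm_h,\qquad R=\frac{\langle g^2\dot g^2\rangle}{\langle g^2\rangle\langle\dot g^2\rangle},\qquad R_*=\frac{\beta}{3\beta+2\chi\,ab\,m_tm_h/D^2}.$$
The ratio $R$ is small for a gait that snaps through the straight pose and lingers while bent.

**Theorem 2.** *Fix a body with $\chi>0$, a waveform $g$, $\mu_0<1$, and $\zeta\ge0$. If $\nu$ and then $\varepsilon$ are sufficiently small, the following hold for $0\le\mu\le\mu_0$.*

1. *If $R<R_*$, the speed $|S|$ strictly increases with $\mu$. If also $\zeta>0$, the cost of transport strictly decreases.*
2. *If $R\ge\frac13$, the speed strictly decreases with $\mu$.*
3. *If $\zeta=0$, the cost of transport strictly increases with $\mu$.*

*Proof.* By smoothness, the expansions below may be differentiated in $\mu$. Write $u=\varepsilon^2(v-q^{(2)})+O_\nu(\varepsilon^4)$. Equation (4) gives
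$$(1-\mu)\dot v+\nu v=-Dg\ddot g.\tag{9}$$
Thus $\langle v\rangle=\bar v$ doesn't depend on $\mu$, while $v-\bar v$ and $\partial_\mu v$ are bounded as $\nu\to0$. Integrating by parts,
$$\langle g\dot gv\rangle=-\tfrac12\langle g^2\dot v\rangle=\frac{D\langle g^2\rangle\langle\dot g^2\rangle(1-3R)}{2(1-\mu)}+O(\nu).\tag{10}$$

The definition of $p$ gives $|p|^2=1-\beta\alpha^2+O(\alpha^4)$, and hence $\operatorname{Re}p=1-\frac12(\beta+\gamma^2)\alpha^2+O(\alpha^4)$. Using the identity $\gamma(m_t-m_h)+bm_t+am_h=2m_tm_h$, we find that
$$\langle\operatorname{Re}(\bar p\dot q)\rangle=-\langle\dot p\cdot q\rangle=\varepsilon^4\big(\beta\langle g\dot gq^{(2)}\rangle+\gamma\,ab\,m_tm_h\langle g^2\dot g^2\rangle\big)+O(\varepsilon^6).$$
The last term of (4) is $O_\nu(\varepsilon^6)$. Averaging (4), and integrating $|p|^2\dot u$ by parts, therefore gives
$$\langle cu\rangle=\langle F\rangle+\mu\varepsilon^4\big(\beta\langle g\dot gv\rangle+\gamma\,ab\,m_tm_h\langle g^2\dot g^2\rangle\big)+O_\nu(\varepsilon^6).\tag{11}$$

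The oscillation of $\theta$ and the quantity $\operatorname{Im}(pu+q)$ are both $O_\nu(\varepsilon^3)$, and $\langle q\rangle=0$. Hence
$$S=\langle u\operatorname{Re}p\rangle+O_\nu(\varepsilon^6)=\varepsilon^2\bar v+O_\nu(\varepsilon^4).$$
Since $\nu\operatorname{Re}p-c=O(\nu\varepsilon^2)$, we also have
$$\nu\,\partial_\mu S=\partial_\mu\langle cu\rangle+O(\nu\varepsilon^4)+O_\nu(\varepsilon^6).$$
Combining these with (10) and (11) yields
$$\partial_\mu\log|S|=\varepsilon^2\langle g^2\rangle\left(\frac{\beta(1-3R)}{2(1-\mu)^2}-\frac{\chi\,ab\,m_tm_hR}{D^2}+O(\nu)\right)+O_\nu(\varepsilon^4).\tag{12}$$
This proves both statements about speed.

For the power, write $m_tv_t^2+m_hv_h^2=(m_tv_t+m_hv_h)^2+m_tm_h(v_t-v_h)^2$. The second term is $4m_tm_h\sigma^2+O_\nu(\varepsilon^6)$, so
$$\partial_\mu P=\nu\varepsilon^4\partial_\mu\langle v^2\rangle+O_\nu(\varepsilon^6).$$
The forcing in (9) isn't constant, since it has nonzero mean and vanishes with $g$. By Parseval's identity, $\partial_\mu\langle v^2\rangle$ is positive and is bounded as $\nu\to0$.

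If $\zeta>0$, it follows that $\partial_\mu\log P=O(\nu\varepsilon^2/\zeta)+O_{\nu,\zeta}(\varepsilon^4)$, which is dominated by (12) when $R<R_*$. If $\zeta=0$, then $\partial_\mu\log P$ has a positive limit as $\varepsilon\to0$, and it dominates (12). ∎

Every body with $\chi>0$ has waveforms with $R<R_*$. For $g=\cos t+\delta\tanh(\Lambda\cos t)$ with $\delta>0$, the weight $\dot g^2$ concentrates where $|g|\le\delta+o(1)$ as $\Lambda\to\infty$, so $\limsup R\le2\delta^2$. For such a waveform, Theorems 1 and 2 together establish emergent mutualism: from almost every initial state the robots form a school, and every member outruns a solitary robot.

For example, take $b=2a$ and $J=m\lambda^2/4$ as in [1], but give the links equal masses. Then $\chi=1/162$ and $R_*=19/75$. The waveform $\tanh(\Lambda\cos t)$ has $R\to1/5$ as $\Lambda\to\infty$, so it's mutualistic for large $\Lambda$. The sinusoid has $R=1/2$. Robots that use it school just as surely, and are slower for it.

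The relative gain in (12) is of order $\varepsilon^2$. It refers to motion over the platform. With zero total momentum, recoil makes the laboratory velocity $(1-\mu)S$.

## VI. Formations of robots that undulate out of step on a heavy platform

We now take $\alpha_j=\varepsilon\cos(t+\tau_j)$, and suppose that the differences $\tau_j-\tau_k$ aren't all multiples of $\pi/2$. Regard $z_j=e^{i\tau_j}$ as a planar vector, and consider the concave function
$$\Psi(A)=\frac2N\sum_j\sqrt{z_j\cdot Az_j}-\operatorname{tr}A$$
on positive semidefinite $2\times2$ matrices. It attains a maximum. Strict concavity of the square root forces all maximizers to share the values $z_j\cdot Az_j$, and hence the trace. By our assumption on the phases, these data determine $A$.

Call the maximizer $A_*$. We'll see that $A_*z_j\ne0$ for all $j$. Let $\mathcal F$ be the set of heading configurations
$$e^{i\theta_j}=\frac{UA_*^{1/2}z_j}{|A_*^{1/2}z_j|},\qquad U\in\mathrm O(2).$$
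This is a single formation, up to rotation and reflection.

**Theorem 3.** *Fix a body with $\chi>0$, the number $N$, phases as above, and $\delta>0$. Choose $M$ sufficiently large, then $\nu$ sufficiently small, and then $\varepsilon$ sufficiently small. For $u(0)=0$ and all initial headings outside a set of measure at most $\delta$,*
$$\limsup_{t\to\infty}\operatorname{dist}(\theta(t),\mathcal F)\le\delta .$$
*The headings in $\mathcal F$ all coincide if and only if $\sum z_j\ne0$ and, with phases measured from the argument of this sum,*
$$\cos\tau_j>0\ \text{ for all }j\qquad\text{and}\qquad\sum_j\frac{\cos2\tau_j}{\cos\tau_j}\ge0.\tag{13}$$

*Proof.* Let $B=\frac1N\sum e_jz_j^{\mathsf T}$ and $\Phi(x)=\frac12\operatorname{tr}B^{\mathsf T}B$. Then
$$N\partial_j\Phi=n_j\cdot Bz_j=\frac1N\sum_k\cos(\tau_j-\tau_k)\sin(x_k-x_j).$$
In the time variable $K\mu t$, the vector field (5) becomes
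$$N\nabla\Phi+O(\mu)+\eta/\mu.\tag{14}$$
Our order of choices makes the last two terms uniformly as small as we please.

We claim that every critical point of $\Phi$ with negative semidefinite Hessian lies in $\mathcal F$. The argument adapts the optimality test for low-rank semidefinite programs in [15]. At a critical point, $Bz_j=\ell_je_j$ for some real numbers $\ell_j$, and the Hessian is the quadratic form
$$\xi\mapsto\Big\|\frac1N\sum_j\xi_jn_jz_j^{\mathsf T}\Big\|_{\mathrm F}^2-\frac1N\sum_j\ell_j\xi_j^2 .$$
Testing on coordinate vectors gives $\ell_j\ge1/N$. Set $H=\frac1N\sum z_jz_j^{\mathsf T}/\ell_j$, so that $B=BH$.

If $B$ is invertible, then $H=I$. Otherwise $B$ has rank one and $n_j=\pm n_1$ for all $j$. Given a planar vector $v$, choose $\xi_j$ so that $\xi_jn_j=(z_j\cdot v/\ell_j)n_1$. The Hessian condition becomes $|Hv|^2\le v\cdot Hv$. In both cases, then, $H\preceq I$.

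At $A=B^{\mathsf T}B$ the gradient of $\Psi$ is $H-I$, and $A(H-I)=0$. By concavity,
$$\Psi(A')\le\Psi(A)+\operatorname{tr}\big((H-I)A'\big)\le\Psi(A)$$
for every positive semidefinite $A'$. Thus $B^{\mathsf T}B=A_*$, and $e_j=Bz_j/|Bz_j|$ proves the claim. Since $\Phi$ is $\mathrm O(2)$-invariant, $\mathcal F$ is exactly its set of global maximizers.

Every trajectory of an analytic gradient ascent on a compact manifold converges to a critical point, and almost none converges to one whose Hessian has a positive eigenvalue (see [10, Sec. 2.1]). Almost every trajectory of $N\nabla\Phi$ therefore converges to $\mathcal F$.

Choose a regular value $\Phi_0<\max\Phi$ such that $\{\Phi\ge\Phi_0\}$ lies within $\delta/2$ of $\mathcal F$. This set is forward invariant under every uniformly small perturbation of $N\nabla\Phi$. Outside a set of measure at most $\delta$, the unperturbed trajectories all reach $\Phi>\frac12(\Phi_0+\max\Phi)$ by a common time. By continuous dependence, nearby trajectories of (14) enter $\{\Phi\ge\Phi_0\}$, and they remain there. Proposition 2 now gives the first assertion.

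Finally, equal headings always form a critical point. There $\ell_j=r\cos\tau_j$, with $r=|\sum z_j|/N$, and when these numbers are positive,
$$H=\operatorname{diag}\Big(1,\ \frac1{Nr}\sum_j\frac{\sin^2\tau_j}{\cos\tau_j}\Big).$$
The argument above shows that this point lies in $\mathcal F$ exactly when all $\ell_j>0$ and $H\preceq I$. Since $Nr=\sum\cos\tau_j$, this is (13). ∎

Condition (13) holds whenever every phase is within an eighth of a cycle of the mean, so approximate alignment doesn't require precise timing. At the other extreme, if $N\ge5$ phases are evenly spaced around the cycle, then $e_j=z_j$ gives $B=I/2$ and $H=I$. The robots fan out evenly, in the order of their phases.

## VII. Conclusions and future work

We've shown that the recoil of a shared platform can turn robots with no sensors into a school. For small symmetric gaits executed in step against light rolling resistance, the sign of $(aJ_h-bJ_t)(bm_t-am_h)$ decides whether this happens from almost every initial state or from almost none, however many robots there are. Whether the school benefits its members is a separate matter, which depends on the waveform and on where energy is dissipated. The emergent mutualism suggested in [1] does occur in this model, but the same mechanism can also assemble a school that slows its members down.

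Our results leave open large gaits, the borderline bodies with $\chi=0$, and the limit $\mu\to1$ at fixed gait. The last is of particular interest, because the gain in (12) grows as the platform becomes lighter. Equation (5) also holds for robots out of step on a light platform, where the gradient structure used in Section VI is no longer available and the formations remain to be classified.
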